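# A SHORT PROOF OF THE CONVERGENCE RATE OF THE BOUNDARY ADJUSTED BANDWIDTH SELECTOR

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chiu (2000) introduced a bandwidth selector for densities on a half line and bounded its relative error in terms of the error $\varepsilon$ in estimating the boundary derivative. We give a short, self-contained proof. The density is assumed to have a derivative of order $2l+1\ge3$ of bounded variation. The adjusting function is equally smooth, differs from the density, matches its lower odd derivatives at zero, and satisfies a Lipschitz condition in its parameter. The kernel is a square integrable symmetric density with finite variance. If $\varepsilon=O_p(n^{-1/6})$, the relative error is $O_p(\varepsilon+n^{-3/8})$ for $l=1$ and $O_p(\varepsilon+n^{-1/2})$ for $l\ge2$. The original result assumes $\varepsilon=O_p(n^{-2/7})$ and leaves a remainder implicit; we show that some remainder is necessary. The proof reduces the problem to one weighted $L^1$ distance and needs no lower bound on the selected cut-off frequency.

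*Key words and phrases:* Bandwidth selection, boundary effects, cut-off frequency, rate of convergence, sample characteristic function.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on $[0,\infty)$. The kernel estimate
$$\hat f_\beta(x)=(n\beta)^{-1}\sum_{j=1}^n w\{(x-X_j)/\beta\}$$
can be badly biased near the origin, and a selector that ignores the boundary responds by making the bandwidth $\beta$ too small. Reflecting the sample, as in Schuster (1985), removes the jump at zero but leaves a corner when $f'(0)\ne0$. Chiu (2000) removes the corner by subtracting, before smoothing, a function whose slope at zero estimates $f'(0)$. He then selects $\beta$ by a version of the stabilized criterion of Chiu (1991, 1992), which discards the sample characteristic function beyond a data-driven frequency $\Lambda$.

Related cut-off rules are studied by Wu (1995) for integrated squared derivatives, and by Wu and Tsai (2004) for multivariate bandwidths. Cheng (1997) treats boundaries with a different selector, built on local linear estimation.

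The main theorem of Chiu (2000), his Theorem 1, says that the selected bandwidth inherits the convergence rate of $\hat f'(0)$. The only proof we know is the original one. It starts from upper and lower bounds on $\Lambda$, which are stated without derivation. It splits the error of the criterion into six terms, bounds them to obtain consistency, and then bounds their derivatives to obtain the rate. For several of these steps it refers to arguments in Chiu (1992).

Two observations shorten the work. First, the criterion and its target are the same functional evaluated at two spectra, and the minimizer of this functional is Lipschitz in the spectrum for the norm of $L^1(\lambda^4d\lambda)$. This deterministic fact gives consistency and the rate together, so no random process indexed by $\beta$ has to be studied. Second, a small $\Lambda$ does no harm: the rule that selects $\Lambda$ discards a band of frequencies only if the band carries little empirical energy. An upper bound on $\Lambda$ is therefore enough, and it follows from Chebyshev's inequality.

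The remaining ingredients are borrowed. The separation of signal, noise and adjustment error is Chiu's. Linearizing the equation for a minimizing bandwidth is standard; see Hall and Marron (1987). Comparing a penalized criterion at its minimizer and at a reference point is the usual first step in model selection, as in Barron, Birgé and Massart (1999). Splitting an integrated square into a diagonal part and a degenerate $U$-statistic is as in Hall (1984). No result of these papers is used in the proofs.

Section 2 defines the selector. Section 3 states the theorem and compares it with the original. Section 4 divides it into a deterministic and a stochastic statement, and Section 5 contains the proofs.

## 2. MISE and the Boundary Adjusted Selector

Throughout, $w$ is a symmetric probability density on the real line for which $\sigma^2=\int x^2w(x)dx$ and $w_2(0)=\int w^2(x)dx$ are finite. These are the two kernel constants in the usual expansion of the mean integrated squared error (MISE). Let $W$ be the characteristic function of $w$, and put $H=(1-W)^2$. From now on, integrals without limits are over $(0,\infty)$.

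Write $\phi_r(\lambda)=E\cos(\lambda X_1)$ and $\tilde\phi_r(\lambda)=n^{-1}\sum_j\cos(\lambda X_j)$. The adjustment uses a family of integrable functions $g(\theta,\cdot)$ with cosine transforms $\psi(\theta,\lambda)=\int g(\theta,x)\cos(\lambda x)dx$. Let $\theta_0$ be the true parameter and $\hat\theta$ its estimate, which may depend on the sample in any way. Set
$$a(\lambda)=\phi_r(\lambda)-\psi(\theta_0,\lambda),\qquad \hat a(\lambda)=\tilde\phi_r(\lambda)-\psi(\hat\theta,\lambda),\qquad \varepsilon=|\hat\theta-\theta_0|.$$
In the natural parametrization, $\theta_0=f'(0)$ and $\varepsilon=|\hat f'(0)-f'(0)|$. If instead $\theta$ is a locally Lipschitz function of $f'(0)$, then $\varepsilon=O_p(|\hat f'(0)-f'(0)|)$ for any consistent estimate. Chiu's proof takes this relation for granted.

The optimal bandwidth $\beta_{0n}$ and its estimate $\hat\beta$ minimize, over $\beta>0$, the respective criteria
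$$\mathrm{MISE}_n(\beta)=\frac1\pi\int a^2(\lambda)H(\beta\lambda)d\lambda+\frac{w_2(0)}{2n\beta},\tag{2.1}$$
$$S(\beta)=\frac1\pi\int_0^\Lambda\Big\{\hat a^2(\lambda)-\frac1{2n}\Big\}H(\beta\lambda)d\lambda+\frac{w_2(0)}{2n\beta}.\tag{2.2}$$
The cut-off $\Lambda$ minimizes, over $L\ge0$,
$$C(L)=-\int_0^L\min\{\hat a^2(\lambda),1\}d\lambda+\frac{3.23L}{2n}.\tag{2.3}$$

These are (3.4)–(3.6) of Chiu (2000). The minus sign in (2.3) is missing from his (3.6), which would force $\Lambda=0$, but it appears in his (2.8) and (4.3). We use only that the integrand in (2.3) lies between $\min(\hat a^2,1)$ and $\hat a^2$, so the variant $\{\min(\hat a,1)\}^2$ printed in his (3.6) is also covered.

If $a\equiv0$, then (2.1) has no minimizer. Any statement about $\beta_{0n}$ therefore presupposes $a\not\equiv0$.

## 3. Convergence Rate of the Bandwidth Estimate

Let $l\ge1$ be an integer. The assumptions are Chiu's, except that we do not require the derivatives of order $2l+1$ to be nonzero at the origin.

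**Assumption 1.** The function $f$ has $2l+1$ derivatives on $[0,\infty)$, and the last of them has bounded variation.

**Assumption 2.** The function $g(\theta_0,\cdot)$ has the same smoothness, and its derivatives of orders $1,3,\ldots,2l-1$ at zero equal those of $f$.

**Assumption 3.** There is a constant $M$ such that $|\psi(\theta_1,\lambda)-\psi(\theta_2,\lambda)|\le M|\theta_1-\theta_2|/\lambda^2$ for all $\theta_1,\theta_2$ and all $\lambda>0$.

Put $r_n=n^{-3/8}$ if $l=1$, and $r_n=n^{-1/2}$ if $l\ge2$. For a random rate $V_n$, the notation $O_p(V_n)$ means $V_n$ times a sequence that is bounded in probability.

**Theorem 1.** *Let Assumptions 1 to 3 hold, with $a\not\equiv0$ and $\varepsilon=O_p(n^{-1/6})$. Then (2.1)–(2.3) attain their minima with probability tending to one, and for any choice of minimizers,*
$$n^{1/5}(\hat\beta-\beta_{0n})=O_p(\varepsilon+r_n).\tag{3.1}$$

Under Chiu's hypothesis $\hat f'(0)-f'(0)=O_p(n^{-2/7})$, the right side of (3.1) is $O_p(n^{-2/7})$. It takes his printed form $O_p(|\hat f'(0)-f'(0)|)$ whenever $r_n=O_p(|\hat f'(0)-f'(0)|)$, and in particular when the error of $\hat f'(0)$ has exact order $n^{-2/7}$.

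The printed form cannot hold for every estimate. If $f'(0)$ is known, it would say that $\hat\beta=\beta_{0n}$, and an example at the end of Section 5 shows that this fails. The original proof also produces remainders, of order $n^{-5/14+\delta}$ for any $\delta>0$ when $l=1$, and of order $n^{-1/2}$ when $l\ge2$. Our $r_n$ is smaller in the first case and the same in the second.

## 4. Reduction to the Estimation of a Spectrum

For an integrable function $p$ on $(0,\infty)$, let $p^+$ and $p^-$ be its positive and negative parts, and define
$$\|p\|=\int\lambda^4|p(\lambda)|d\lambda,\qquad B_p(\beta)=\int p(\lambda)H(\beta\lambda)d\lambda,\qquad R_p(\beta)=B_p(\beta)+\frac v{n\beta},$$
where $v=\pi w_2(0)/2$. Then $\pi\,\mathrm{MISE}_n=R_q$ and $\pi S=R_{\hat q}$ for the spectra
$$q=a^2,\qquad \hat q=\{\hat a^2-1/(2n)\}1_{[0,\Lambda]}.\tag{4.1}$$
The first of the next two results involves no probability, and the second involves neither the kernel nor the bandwidth.

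**Theorem 2.** *Let $q\ge0$ be any integrable function with $0<\|q\|<\infty$. There are constants $\eta,c,n_0>0$ with the following property. If $n\ge n_0$, and $p$ is integrable with $\|p-q\|\le\eta$ and $\int p^-\le n^{-4/5}$, then $R_p$ and $R_q$ attain their minima on $(0,\infty)$, and any minimizers $\beta_p$ and $\beta_q$ satisfy*
$$n^{1/5}|\beta_p-\beta_q|\le c\|p-q\|.$$

**Theorem 3.** *Let Assumptions 1 to 3 hold, with $\varepsilon=O_p(n^{-1/6})$, and let $q$ and $\hat q$ be given by (4.1). Then $q$ is integrable, $\|q\|<\infty$, (2.3) attains its minimum with probability tending to one, and*
$$\Lambda=O_p\big(n^{1/(4l+4)}+n^{1/4}\varepsilon^{1/2}\big),\qquad \|\hat q-q\|=O_p(\varepsilon+r_n).$$

For $l=1$ and $\varepsilon=O_p(n^{-2/7})$, Theorem 3 gives $\Lambda=O_p(n^{1/8})$. The lower bound of order $n^{1/7}$ stated in the original proof is thus not available.

## 5. Proofs

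The letter $c$ denotes a positive constant that may change from line to line. It never depends on $n$, $p$, $L$ or the sample.

**Proof of Theorem 1.** Since $a$ is continuous and not identically zero, $\|q\|>0$. By Theorem 3, $\|\hat q-q\|=o_p(1)$ and
$$\int\hat q^-\le\Lambda/(2n)=O_p(n^{-5/6})=o_p(n^{-4/5}).$$
So, with probability tending to one, Theorem 2 applies to $p=\hat q$ and gives $n^{1/5}|\hat\beta-\beta_{0n}|\le c\|\hat q-q\|=O_p(\varepsilon+r_n)$. ∎

**Proof of Theorem 2.** The function $W$ is twice continuously differentiable, with $W(0)=1$, $W'(0)=0$ and $|W''|\le\sigma^2=-W''(0)$. Also $W(t)<1$ for $t>0$, and $W(t)\to0$ as $t\to\infty$, because $w$ is a density. Hence, for some $c_0>0$ and all $t>0$,
$$c_0\min(t^4,1)\le H(t)\le\min(\sigma^4t^4,4),\qquad |H'(t)|\le\sigma^4t^3,\qquad |H''(t)|\le3\sigma^4t^2,\tag{5.1}$$
and $H''(t)/t^2\to3\sigma^4$ as $t\to0$. By dominated convergence, $B_p$ can be differentiated twice under the integral sign when $\|p\|<\infty$, and $B_q''(\beta)/\beta^2\to3\sigma^4\|q\|>0$ as $\beta\to0$. So $B_q$ is convex near zero.

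Put $h=n^{-1/5}$ and $2\eta=\int\min(\lambda^4,1)q$. Since $p^+\ge q-|p-q|$, we have $\int\min(\lambda^4,1)p^+\ge\eta$. Using (5.1) and $\min(\beta^4\lambda^4,1)\ge\min(\beta^4,1)\min(\lambda^4,1)$, we obtain
$$R_p(\beta)\ge c_0\eta\min(\beta^4,1)-4h^4+vh^5/\beta,\qquad R_p(h)\le ch^4 .$$
Thus there is a constant $K$ such that, for large $n$, $R_p(\beta)\le R_p(h)$ implies $h/K\le\beta\le Kh$. By continuity, $R_p$ attains its minimum, and does so only in this interval. This includes the case $p=q$.

For large $n$, $B_q$ is convex on $(0,Kh]$, so $R_q''(\beta)\ge2vh^5/\beta^3\ge2vh^2/K^3$ there. Since $R_q'(\beta_q)=0=R_p'(\beta_p)$,
$$2vK^{-3}h^2|\beta_p-\beta_q|\le|R_q'(\beta_p)|=|B_{q-p}'(\beta_p)|\le\sigma^4(Kh)^3\|p-q\|.$$
Dividing by $h^3$ completes the proof. ∎

**Proof of Theorem 3.** Write $\hat a=a+\Delta+Z$, where $\Delta=\psi(\theta_0,\cdot)-\psi(\hat\theta,\cdot)$ and $Z=\tilde\phi_r-\phi_r$. By Assumption 3, $|\Delta(\lambda)|\le M\varepsilon/\lambda^2$.

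*The signal.* The integrable function $u(x)=f(|x|)-g(\theta_0,|x|)$ has Fourier transform $2a$. Its derivatives up to order $2l$ are continuous at zero, the even ones by symmetry and the odd ones by Assumption 2. The next derivative has bounded variation on the line. So the distributional derivative $u^{(2l+2)}$ is a finite measure, and its transform $\pm2\lambda^{2l+2}a(\lambda)$ is bounded. As $a$ is also bounded,
$$|a(\lambda)|\le c(1+\lambda)^{-2l-2}.\tag{5.2}$$
In particular, $q$ is integrable and $\|q\|<\infty$.

We also need that $f$ is bounded. On each unit interval, $f$ is within $\sup|f^{(2l+1)}|$ of a Taylor polynomial of degree $2l$. These polynomials are uniformly bounded in $L^1$ of their intervals, hence in the supremum norm. So $f$ is bounded, and $\phi_r\in L^2$ by Plancherel's theorem.

*The noise.* Let $L_0=n^{1/(4l+4)}$. We claim that, with probability tending to one,
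$$\int_0^LZ^2\le1.21L/n\quad\text{for all }L\ge L_0.\tag{5.3}$$
Fix $L\ge L_0$, let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[0,L]$, and put $Y_j(\lambda)=\cos(\lambda X_j)-\phi_r(\lambda)$. Then
$$n\int_0^LZ^2=\frac1n\sum_j\langle Y_j,Y_j\rangle+U,\qquad U=\frac2n\sum_{j<k}\langle Y_j,Y_k\rangle .$$
Because $\phi_r\in L^2$, we have $\langle Y_j,Y_j\rangle\le(L^{1/2}+c)^2\le1.05L$ for large $n$. For nonrandom $y$, Plancherel's theorem gives
$$E\langle Y_1,y\rangle^2\le\int\Big\{\int_0^Ly(\lambda)\cos(\lambda x)d\lambda\Big\}^2f(x)dx\le\frac\pi2(\sup f)\langle y,y\rangle .$$
Conditioning on $Y_2$ yields $E\langle Y_1,Y_2\rangle^2\le cL$. The terms of $U$ are orthogonal, since the $Y_j$ are independent and centered, so $EU^2\le cL$. By Chebyshev's inequality, $n\int_0^LZ^2>1.1L$ has probability at most $c/L$.

Apply this at $L=1.1^kL_0$ for $k=0,1,\ldots$. The exceptional probabilities sum to at most $c/L_0\to0$, and (5.3) follows because $\int_0^LZ^2$ increases with $L$. We work on the event (5.3) from now on.

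*The cut-off.* Define the random frequency
$$N=D\max\{L_0,(n\varepsilon^2)^{1/4}\}.$$
By (5.2) and the bound on $\Delta$, the constant $D\ge10$ can be chosen so that $|a|+|\Delta|\le0.1n^{-1/2}$ on $[N/10,\infty)$. For $L\ge N$, the triangle inequality in $L^2$ and (5.3) give $\int_{N/10}^L\hat a^2\le(0.1+1.1)^2L/n$. Therefore
$$C(L)-C(N/10)\ge(1.615\times0.9-1.44)L/n>0 .$$
Since $C$ is continuous, it attains its minimum, and every minimizer satisfies $\Lambda<N$. This is the asserted bound on $\Lambda$.

Next, $C(\Lambda)\le C(N)$ gives $\int_\Lambda^N\min(\hat a^2,1)\le1.615N/n$. On $[0,N]$ we have $\lambda^2|\hat a|\le c\lambda^2+M\varepsilon\le cN^2$, because $a$ and $Z$ are bounded and $\varepsilon\le N^2$. Writing $\hat a^2=\max(\hat a^2,1)\min(\hat a^2,1)$, we conclude that
$$\int_\Lambda^N\lambda^4\hat a^2\le cN^5/n.\tag{5.4}$$

*The distance.* Since $\Lambda<N$,
$$\hat q-q=\{2a(\Delta+Z)+(\Delta+Z)^2\}1_{[0,N]}-\hat a^21_{(\Lambda,N]}-\frac1{2n}1_{[0,\Lambda]}-a^21_{(N,\infty)}.\tag{5.5}$$
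By the bound on $\Delta$, (5.3) and (5.2), respectively,
$$\int_0^N\lambda^4\Delta^2\le M^2\varepsilon^2N,\qquad \int_0^N\lambda^4Z^2\le1.21N^5/n,\qquad \int_N^\infty\lambda^4a^2\le cN^{1-4l}.$$
Each of these is at most $cN^5/n$, because $\varepsilon^2\le N^4/n$ and $N^{4l+4}\ge n$. Together with (5.4), this shows that every term of (5.5) other than $2a(\Delta+Z)1_{[0,N]}$ has norm at most $cN^5/n$. Also $\int\lambda^4|a\Delta|\le M\varepsilon\int\lambda^2|a|\le c\varepsilon$. Hence
$$\|\hat q-q\|\le c(\varepsilon+N^5/n+T),\qquad T=\int_0^N\lambda^4|aZ| .$$

If $l=1$, then $\lambda^4|a|\le c$ and $N^4\ge n^{1/2}$, so the Cauchy–Schwarz inequality and (5.3) give $T\le cNn^{-1/2}\le cN^5/n$. If $l\ge2$, then $T\le\int\lambda^4|aZ|$. The unconditional expectation of this integral is at most $n^{-1/2}\int\lambda^4|a|\le cn^{-1/2}$, so $T=O_p(r_n)$. Finally,
$$N^5/n\le c\big\{n^{-(4l-1)/(4l+4)}+\varepsilon(n^{1/6}\varepsilon)^{3/2}\big\}=O_p(r_n+\varepsilon).$$
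This proves Theorem 3, and with it Theorem 1. ∎

**The need for a remainder.** We close with the example promised in Section 3. Let $b\not\equiv0$ be infinitely differentiable and supported in $[1,2]$, with $\int b=0$ and $|b|\le e^{-2}$. Take $g(\theta,x)=-\theta e^{-x}$ and $f_t(x)=e^{-x}+tb(x)$ for $0<t\le1$. Assumptions 1 to 3 hold with $\theta_0=f_t'(0)=-1$, as does Chiu's condition that the derivatives of order $2l+1$ be nonzero at the origin.

Choose $\hat\theta=-1$, so that $\varepsilon=0$ and the statistic $\hat\beta$ does not involve $t$. The spectrum for $f_t$ is $t^2q_1$, where $q_1$ is the spectrum for $f_1$. Thus $\beta_{0n}(t)$ solves $t^2\beta^2B_{q_1}'(\beta)=v/n$, and for each sample the equality $\hat\beta=\beta_{0n}(t)$ holds for at most one $t$. Integrating its indicator against $\prod_jf_t(x_j)$, first in $t$, gives
$$\int_0^1P_t\{\hat\beta=\beta_{0n}(t)\}dt=0.$$
So for almost every $t$, the event $\hat\beta=\beta_{0n}$ has probability zero for all $n$, although $\varepsilon=0$. Hence (3.1) is false if $r_n$ is deleted.

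## References

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113**, 301-413.

Cheng, M.-Y. (1997). A bandwidth selector for local linear density estimators. *Ann. Statist.* **25**, 1001-1013.

Chiu, S. T. (1991). Bandwidth selection for kernel density estimation. *Ann. Statist.* **19**, 1883-1905.

Chiu, S. T. (1992). An automatic bandwidth selector for kernel density estimation. *Biometrika* **79**, 771-782.

Chiu, S. T. (2000). Boundary adjusted density estimation and bandwidth selection. *Statist. Sinica* **10**, 1345-1367.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**, 1-16.

Hall, P. and Marron, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* **74**, 567-581.

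Schuster, E. F. (1985). Incorporating support constraints into nonparametric estimators of densities. *Commun. Statist. Theory Meth.* **14**, 1123-1136.

Wu, T.-J. (1995). Adaptive root $n$ estimates of integrated squared density derivatives. *Ann. Statist.* **23**, 1474-1495.

Wu, T.-J. and Tsai, M.-H. (2004). Root $n$ bandwidths selectors in multivariate kernel density estimation. *Probab. Theory Related Fields* **129**, 537-558.
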